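# Linear Filters Detect the Optimal Coherent Sets of Nonlinear Multistable Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pughe-Sanford et al. proposed that a neuron detects a coherent set by thresholding a linear projection of its input. They proved that the subdominant singular function of the stochastic Koopman operator (SKO) is such a projection for attractive or repulsive Ornstein–Uhlenbeck (OU) processes, and Ding later treated linear saddles. We treat *nonlinear* diffusions with weak noise. The dynamics may be irreversible, the noise may be degenerate, and the Gibbs-type stationary density may have any finite number of wells and saddles. We find the limit of every singular value. For those that tend to one, we find the exponentially small gap with its exact prefactor, and we show that the singular functions cross the relevant saddles as error functions of a single linear projection. We also solve the original optimization over sets, without spectral relaxation: we compute the minimal leakage to leading order and show that all optimal sets become half-spaces at the saddles that carry the leakage.

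---

A sensory neuron filters its input and rectifies the result. Pughe-Sanford et al. [1] interpret this operation as a membership test for a *coherent set*, a region of state space whose points travel together for a finite time [2]. Their main theorem supports the interpretation for OU processes that are purely attractive or purely repulsive. There the subdominant singular function of the SKO is a projection onto a singular vector of the whitened transition matrix.

The motivating picture in [1], however, is a nonlinear system in which a saddle separates two wells. Three questions about it remain. Does a linearization, whose invariant density is not even normalizable, govern the singular functions of the full system? If so, which local singular vector is selected? And is the sign of a singular function really the best partition?

We answer these questions in the weak-noise limit. Theorem 1 identifies the whole limiting singular spectrum and contains the attractive case of [1]. Theorem 2 resolves the singular values near one and their singular functions. Theorem 3 determines the optimal sets. The last two results depend on the whitened transition matrix at a saddle through its one expanding singular value $\lambda>1$ and the associated vectors. The spectral problem assigns the saddle a weight $\log\lambda$, and the set problem a weight $\operatorname{arcosh}\lambda$.

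Section 1 compares these results with earlier ones, and Section 2 fixes the setting. Sections 3 and 4 state the theorems. Section 5 draws consequences for the neuron model, and Section 6 lists what is left open. All proofs are in the Supplement.

## 1 Related Work

Closest to our work is Ding [3], who resolved the linear saddle case left open in [1] by conditioning on non-escape. That paper obtains singular functions of Hermite-times-Gaussian form and a data-driven estimator, and it tests nonlinear bistable examples numerically. Its reference weight at a saddle generically differs from the invariant density of [1]. We use the stationary law of the nonlinear system, without conditioning, and show that it selects the matrices of [1]. Our linear calculation (Lemma 1) is only a tool. It is akin to [3], to known decompositions of quadratic semigroups [4], and to the classical normal form of contractions in an indefinite metric [5].

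For *eigenvalues of the generator*, the weak-noise theory is well developed. Harmonic approximation gives the low spectrum [6, 7]. Eyring–Kramers laws give the exponentially small eigenvalues of reversible [8, 9], irreversible [10] and degenerate [11] diffusions, and graph Laplacians describe ties between barriers [12]. Transition times are now known for non-Gibbsian double wells as well [13]. We borrow error-function test functions from this literature, and a path argument from [14]. For reversible dynamics, our singular value asymptotics reduce to the known laws. For irreversible dynamics, eigenvalues do not determine singular values, and the prefactor is in general different (Section 5.3). We know of no earlier formula for it.

For Gaussian measures, half-spaces are optimal by Borell's theorem [15], and uniquely so [16]. Theorem 3 needs an analogue for an expanding process with an infinite invariant measure. We prove it by iterated smoothing and thresholding. That scheme is due to Merriman, Bence and Osher [17], and its energy monotonicity to Esedoglu and Otto [18].

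## 2 Coherent sets and transfer operators at weak noise

Fix a horizon $\tau>0$ and a positive semidefinite matrix $D$. On $\mathbb R^n$, consider
$$dX_t=b(X_t)\,dt+\sqrt\varepsilon\,D^{1/2}dW_t. \tag{1}$$
Let $\phi_t$ be the flow of $b$. We assume that there is a landscape $U$ with the following properties.

- **(A1)** $b$ and $U$ are smooth, and $\nabla b$, $\nabla^2b$, $\nabla^2U$ are bounded. The critical points of $U$ are nondegenerate, $\min U=0$, and
$$b\cdot\nabla U+\tfrac12\nabla U\cdot D\nabla U=0. \tag{2}$$
- **(A2)** Eq. (1) has a stationary probability density $\mu=\varepsilon^{-n/2}a_\varepsilon e^{-U/\varepsilon}$. Here $C^{-1}\le a_\varepsilon\le C$, and $a_\varepsilon$ converges locally uniformly to a continuous function.
- **(A3)** For every $x$, the linearization of (1) along $\phi_t(x)$ has a nonsingular covariance $\varepsilon Q(x)$ at time $\tau$.
- **(A4)** $U(x)-U(\phi_\tau x)\ge c|x|^2$ for large $|x|$.

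Limits are taken as $\varepsilon\to0$ unless stated otherwise, and $c,C>0$ denote constants independent of $\varepsilon$.

One example is $b=-(\frac12D+J)\nabla U$ with $D$ positive definite and $J$ antisymmetric, where $U$ is Morse, has bounded second and third derivatives, and satisfies $|\nabla U|\ge c|x|$ at infinity. Another is underdamped Langevin dynamics in a Morse potential that differs from a positive definite quadratic form by a function with bounded derivatives. In both, $a_\varepsilon$ is constant in $x$.

Let $(X,Y)=(X_0,X_\tau)$ with $X_0\sim\mu$. The SKO is $\mathcal Kg(x)=\mathbb E[g(Y)\mid X=x]$, acting on $L^2(\mu)$. Its singular values $1=\sigma_0\ge\sigma_1\ge\cdots$ are defined by min–max. Orthonormal left and right singular functions satisfy
$$\mathcal Kg_k=\sigma_kf_k,\qquad \mathcal K^\dagger f_k=\sigma_kg_k,\qquad f_0=g_0=1.$$

A pair of measurable sets is *admissible* if $0<\mu(\mathcal A)=\mu(\mathcal B)<1$. Maximizing the coherence objective of [1, Eq. (4)] is the same as minimizing, over admissible pairs, the *leakage*
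$$\Lambda(\mathcal A,\mathcal B)=\mathbb P[Y\notin\mathcal B\mid X\in\mathcal A]+\mathbb P[Y\in\mathcal B\mid X\notin\mathcal A].$$
Both problems involve the same energy:
$$\mathcal E(f,g)=\mathbb E\big[(f(X)-g(Y))^2\big],\qquad \mathcal E(f_k,g_k)=2(1-\sigma_k),\qquad \Lambda(\mathcal A,\mathcal B)=\frac{\mathcal E(\mathbf 1_{\mathcal A},\mathbf 1_{\mathcal B})}{2\mu(\mathcal A)\mu(\mathcal A^c)}. \tag{3}$$

## 3 Koopman singular functions for nonlinear diffusions

The landscape has finitely many critical points. At each such point $z$, put
$$A=\nabla b(z),\qquad M=e^{A\tau},\qquad \Sigma=(\nabla^2U(z))^{-1}.$$
Then $A\Sigma+\Sigma A^\top=-D$. Define
$$\rho_z(x)=\frac{e^{-x^\top\Sigma^{-1}x/2}}{(2\pi)^{n/2}|\det\Sigma|^{1/2}},\qquad p_z=(2\pi\varepsilon)^{n/2}|\det\Sigma|^{1/2}\mu(z)\asymp e^{-U(z)/\varepsilon}.$$
At a minimum, $p_z$ is asymptotically the probability of a small neighborhood of $z$.

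The matrix equations of [1] are
$$M^\top\Sigma^{-1}M\Sigma\,v_i=\lambda_i^2v_i,\qquad \Sigma^{-1}M\Sigma M^\top u_i=\lambda_i^2u_i. \tag{4}$$
They have real bases of solutions with $0<\lambda_i\ne1$, even if $A$ has complex eigenvalues or Jordan blocks (Supplement, Section S1). We normalize them by
$$M^\top u_i=\lambda_iv_i,\qquad v_i^\top\Sigma v_j=u_i^\top\Sigma u_j=\operatorname{sign}(1-\lambda_i)\,\delta_{ij}. \tag{5}$$
The number of $\lambda_i>1$ equals the Morse index of $z$. Let $\mathcal K_z$ be the SKO of $dx=Ax\,dt+D^{1/2}dW$, acting on $L^2(\rho_z)$.

**Theorem 1.** *Assume (A1)–(A4). For every $k\ge0$, the singular value $\sigma_k$ is attained for small $\varepsilon$. It converges to the $(k+1)$-th largest of the numbers*
$$\prod_{\lambda_i(z)<1}\lambda_i(z)^{\alpha_i}\prod_{\lambda_i(z)>1}\lambda_i(z)^{-\alpha_i-1},\qquad z\text{ critical},\quad\alpha\in\mathbb N_0^n. \tag{6}$$
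*Every sequence $\varepsilon\to0$ has a subsequence along which $\sqrt{p_z}f_k(z+\sqrt\varepsilon\,\cdot)$ and $\sqrt{p_z}g_k(z+\sqrt\varepsilon\,\cdot)$ converge in $L^2_{\rm loc}$ to the components of a normalized singular pair of $\bigoplus_z\mathcal K_z$ for this value. Up to normalization, the left singular function of $\mathcal K_z$ with index $\alpha$ is*
$$\prod_i\mathrm{He}_{\alpha_i}(v_i^\top x)\prod_{\lambda_i>1}e^{-(v_i^\top x)^2/2}, \tag{7}$$
*where $\mathrm{He}_j$ are the Hermite polynomials. The right one has $u_i$ in place of $v_i$.*

If there is only one critical point, the subdominant singular functions are therefore asymptotically linear. For a stable OU process $\varepsilon$ scales out, and we recover the theorem of [1].

From now on, suppose that $U$ has $N\ge2$ local minima. Then $N$ singular values tend to one, and Theorem 1 does not separate them. To do so we introduce a graph.

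By a *saddle* we mean a critical point $s$ of index one. Write $(\lambda_s,v_s,u_s)$ for its triple with $\lambda_s>1$, and $e_s$ for the unit vector along $-\Sigma v_s$. Choose any local minimum $s^\pm$ in the component of $\{U<U(s)\}$ that contains $s\pm te_s$ for small $t>0$. The vertices of the graph are the minima, and each saddle is an edge between $s^-$ and $s^+$. The graph is connected. For $\theta\in\mathbb R^N$, set
$$\mathcal G(\theta)=\frac1{2\pi}\sum_sp_s\log\lambda_s\,(\theta_{s^+}-\theta_{s^-})^2.$$
Let $0=\nu_0<\nu_1\le\dots\le\nu_{N-1}$ be the eigenvalues of $\mathcal G$ relative to the form $\sum_mp_m\theta_m^2$.

Write $\bar f_m$ for the Lebesgue average of $f$ over the ball $B(m,\sqrt\varepsilon)$, and $\Phi$ for the standard normal distribution function.

**Theorem 2.** *Assume (A1)–(A4), and let $1\le k<N$. Then*
$$1-\sigma_k=(1+o(1))\,\nu_k. \tag{8}$$
*The vector $\theta=\bar f_k$ satisfies $\sum_mp_m\theta_m^2\to1$ and $\mathcal G(\theta)\sim\nu_k$. At every saddle $s$,*
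$$\begin{aligned}f_k(s+\sqrt\varepsilon x)&=\theta_{s^-}+(\theta_{s^+}-\theta_{s^-})\,\Phi(v_s^\top x)+o\big(\sqrt{\nu_k/p_s}\big),\\ g_k(s+\sqrt\varepsilon x)&=\theta_{s^-}+(\theta_{s^+}-\theta_{s^-})\,\Phi(u_s^\top x)+o\big(\sqrt{\nu_k/p_s}\big),\end{aligned} \tag{9}$$
*where the errors are measured in $L^2$ of any fixed ball.*

The error in (9) is negligible compared with the jump at every saddle that carries a nonvanishing share of $\mathcal G(\theta)$. At least one saddle always does. Equal depths and equal barriers are allowed.

## 4 Coherent sets without spectral relaxation

For a nonempty proper subset $S$ of the minima, let $\partial S$ be the set of edges with exactly one endpoint in $S$. Put $p(S)=\sum_{m\in S}p_m$ and
$$\operatorname{Cut}(S)=\frac1{2\pi}\sum_{s\in\partial S}p_s\operatorname{arcosh}\lambda_s,\qquad \Lambda_*=\min_S\frac{\operatorname{Cut}(S)}{p(S)\,p(S^c)}.$$

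**Theorem 3.** *Assume (A1)–(A4) and $N\ge2$. The infimum of $\Lambda$ over all admissible pairs is $(1+o(1))\Lambda_*$.*

*Let $(\mathcal A,\mathcal B)$ be admissible pairs with leakage $(1+o(1))\Lambda_*$. Let $S$ consist of the minima $m$ for which $\mathcal A$ fills more than half of $B(m,\sqrt\varepsilon)$, and take any sequence $\varepsilon\to0$ along which $S$ is constant. Then $S$ attains $\Lambda_*$ up to a factor $1+o(1)$. At every lowest saddle $s$ of $\partial S$, with the sign of $(v_s,u_s)$ chosen so that $s^+\in S$,*
$$\frac{\mathcal A-s}{\sqrt\varepsilon}\to\{v_s^\top x>0\},\qquad \frac{\mathcal B-s}{\sqrt\varepsilon}\to\{u_s^\top x>0\}$$
*locally in Lebesgue measure.*

No regularity of the competing sets is assumed.

## 5 Consequences for the neuron model

### 5.1 Predictive and retrospective filters

At a saddle that carries the leakage, the optimal membership test is asymptotically a linear filter followed by a threshold. In every dimension, the filters are the *expanding* pair $(v_s,u_s)$, even when a contracting $\lambda_i$ is closer to one. This confirms the predictive filter chosen in [1] for planar saddles. For the stationary coherence objective, its retrospective partner is $u_s$, whereas [1] uses the contracting vector for retrospection.

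### 5.2 The rectification threshold

Take two wells and one saddle, and write $p_\pm=p_{s^\pm}$ and $p_*=\lim p_+$. Up to the overall sign of $f_1$, the theorems give (Supplement, Section S8)
$$1-\sigma_1\sim\frac{p_s\log\lambda_s}{2\pi p_+p_-},\qquad \inf\Lambda\sim\frac{p_s\operatorname{arcosh}\lambda_s}{2\pi p_+p_-},\qquad \sqrt{p_+p_-}\,f_1(s+\sqrt\varepsilon x)\to\Phi(v_s^\top x)-p_*. \tag{10}$$
The rescaled sign set $\{f_1>0\}$ thus tends to $\{v_s^\top x>\Phi^{-1}(p_*)\}$. By Theorem 3, it can belong to an asymptotically optimal pair only if $p_*=\frac12$. The singular function has the right orientation, but the optimal boundary lies midway between its two plateau values.

### 5.3 Dependence on the horizon

Consider a particle of unit mass with friction $\gamma$, crossing a barrier of curvature $-\omega^2$. With $\kappa=\sqrt{\omega^2+\gamma^2/4}$,
$$\log\lambda_s=\operatorname{arsinh}\Big(\frac{\gamma}{2\kappa}\sinh\kappa\tau\Big)-\frac{\gamma\tau}2. \tag{11}$$
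The eigenvalue law [11] has $(\kappa-\gamma/2)\tau$ in this place. The ratio of the two tends to one as $\tau\to\infty$. For short horizons, however, (11) behaves as $\gamma\omega^2\tau^3/12$.

## 6 Discussion

At weak noise, the coherent-set problem for a multistable diffusion reduces to a cut problem on an explicit finite graph. The boundaries that matter are hyperplanes computed from local linearizations. Filtering followed by thresholding is therefore locally optimal among all measurable membership tests.

**Open issues:**

*(i) Error terms.* Our results hold at fixed $\tau$ and give no rate of convergence.

*(ii) More general drifts.* We need a smooth solution of (2), a density of the form (A2), and a drift of linear growth. Limit cycles and nonsmooth quasipotentials are not covered. For non-Gibbsian double wells, the local convergence in (A2) is known [13, Theorem 2.1], but the global bounds are an additional assumption here.

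*(iii) Learning.* Saddles are visited rarely, and we do not address how to estimate $(v_s,u_s)$ from a sensory stream.

---

# Supplement

We write $H=\mathbf 1_{(0,\infty)}$ and $B_R=B(0,R)$. For paths, $\|w\|$ is the supremum norm on $[0,\tau]$. Let $\Psi(x,w)=\gamma_\tau$, where
$$\gamma_t=x+\int_0^tb(\gamma_r)\,dr+D^{1/2}w_t.$$
Thus $Y=\Psi(X,\sqrt\varepsilon W)$. By (A1) and Gronwall's inequality, $\Psi$ and its derivative are globally Lipschitz. For fixed $w$, the map $\Psi(\cdot,w)$ is a diffeomorphism with Jacobian $\exp\int_0^\tau\operatorname{div}b(\gamma_t)\,dt\ge c$.

## S1 The local OU model

The gradient of (2) is
$$(\nabla b)^\top\nabla U+\nabla^2U\,(b+D\nabla U)=0. \tag{12}$$
At a critical point $z$, this gives $b(z)=0$. By (A4) and nondegeneracy, there are therefore finitely many critical points. Differentiating (12) at $z$ gives $A\Sigma+\Sigma A^\top=-D$. Integrating $\frac d{dt}(e^{At}\Sigma e^{A^\top t})$ then gives
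$$\Sigma-M\Sigma M^\top=Q(z)\succ0.$$

Let $\pi_z(dx,dy)$ be $\rho_z(x)\,dx$ times the time-$\tau$ transition kernel of the local OU process.

**Lemma 1.** *There are bases satisfying (4) and (5). In the coordinates $\xi_i=v_i^\top x$ and $\eta_i=u_i^\top y$, we have $\pi_z=\bigotimes_i\pi_{\lambda_i}$, where*
$$\pi_\lambda(d\xi,d\eta)=\frac{1}{2\pi\sqrt{|1-\lambda^2|}}\exp\Big(-\frac{\xi^2-2\lambda\xi\eta+\eta^2}{2|1-\lambda^2|}\Big)d\xi\,d\eta.$$
*The operator $\mathcal K_z$ is compact, with complete singular system (6)–(7).*

*Proof.* Diagonalize the forms $Q(z)$ and $\Sigma$ simultaneously, so that $u_i^\top\Sigma u_j=\varsigma_i\delta_{ij}$ with $\varsigma_i=\pm1$, and $u_i^\top Q(z)u_j=q_i\delta_{ij}$ with $q_i>0$. In the basis $M^\top u_i$, the form $\Sigma$ is diagonal with entries $\varsigma_i-q_i<\varsigma_i$. By Sylvester's law of inertia, no entry can change sign or vanish. Hence $\varsigma_i-q_i=\varsigma_i\lambda_i^2$, where $\lambda_i>0$ and $\varsigma_i=\operatorname{sign}(1-\lambda_i)$.

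Setting $v_i=M^\top u_i/\lambda_i$ gives (5). We also have $M\Sigma M^\top u_i=\lambda_i^2\Sigma u_i$, which gives (4).

By (5),
$$x^\top\Sigma^{-1}x=\sum_i\varsigma_i\xi_i^2,\qquad y^\top\Sigma^{-1}y=\sum_i\varsigma_i\eta_i^2,\qquad d\xi=|\det\Sigma|^{-1/2}dx.$$
The transition reads $\eta_i=\lambda_i\xi_i+|1-\lambda_i^2|^{1/2}Z_i$ with independent standard normal $Z_i$. This proves the product formula.

It remains to diagonalize $Pf(\xi)=\mathbb Ef(\lambda\xi+|1-\lambda^2|^{1/2}Z)$. For $\lambda<1$, Mehler's formula gives $P\,\mathrm{He}_j=\lambda^j\mathrm{He}_j$. For $\lambda>1$ we have $P\Phi=\Phi$, and differentiation gives $P\Phi^{(j+1)}=\lambda^{-j-1}\Phi^{(j+1)}$. The functions $\Phi^{(j+1)}\propto\mathrm{He}_j\,e^{-\xi^2/2}$ form an orthogonal basis of $L^2(e^{\xi^2/2}d\xi)$. Taking tensor products finishes the proof. ∎

At a saddle we list the expanding coordinate first and write $\xi=(\xi_1,\xi')$ and $\eta=(\eta_1,\eta')$. The vector $e_s$ points along the positive $\xi_1$-axis. We will also need
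$$u_s^\top e_s>0. \tag{13}$$
To see this, note that $x^\top\Sigma^{-1}x$ is nonincreasing along $x=e^{At}e_s$, so it stays negative. Hence $u_s^\top e^{At}e_s$ never vanishes for $t\ge0$. At $t=\tau$ it equals $\lambda_sv_s^\top e_s>0$.

## S2 Two extremal problems along the expanding direction

For $\lambda>1$, define
$$E_\lambda(f,g)=\int(f(\xi)-g(\eta))^2d\pi_\lambda,\qquad E^\#_\lambda(f,g)=\int\big[f(\xi)+g(\eta)-2f(\xi)g(\eta)\big]d\pi_\lambda.$$
Both are symmetric in $(f,g)$, and they agree on indicators.

**Lemma 2.**

*(a) Let $\Delta\in\mathbb R$ and $f-\Delta H\in L^2(d\xi)$. Then $E_\lambda(f,g)\ge\Delta^2\log\lambda/\pi$ for every measurable $g$. Equality holds if and only if $f=g=\Delta\Phi$ a.e.*

*(b) Let $0\le f,g\le1$ and $f-H\in L^2(d\xi)$. Then $E^\#_\lambda(f,g)\ge\operatorname{arcosh}\lambda/\pi$. Equality holds if and only if $f=g=H$ a.e.*

*Proof.* Both marginals of $\pi_\lambda$ have density $\rho=(2\pi)^{-1/2}e^{\xi^2/2}$, and both conditional kernels are $P$. This is the kernel of $d\xi=\xi\,dt+\sqrt2\,dW$ at time $\log\lambda$.

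(a) The process $\Phi(\xi_t)$ is a martingale, and $\rho$ is invariant. Itô's isometry gives
$$E_\lambda(\Phi,\Phi)=2\log\lambda\int(\Phi')^2\rho=\frac{\log\lambda}\pi.$$
Conditioning on $\eta$ gives
$$E_\lambda(f,g)=E_\lambda(f,Pf)+\int(g-Pf)^2\rho.$$
By symmetry and iteration, $E_\lambda(f,g)\ge E_\lambda(P^jf,P^{j+1}f)$ for every $j$.

The kernel of $P^j$ is Gaussian with variance $\lambda^{2j}-1$. So $P^j(f-\Delta H)\to0$ pointwise by Cauchy–Schwarz, while
$$P^jH(\xi)=\Phi\big(\lambda^j\xi/\sqrt{\lambda^{2j}-1}\big)\to\Phi(\xi).$$
Fatou's lemma proves the inequality. Equality forces $g=Pf$ and $f=P^2f$, and hence $f=\lim_jP^{2j}f=\Delta\Phi$.

(b) We have $E^\#_\lambda(H,H)=I(\lambda/\sqrt{\lambda^2-1})$, where $I(t)=2\int_0^\infty\Phi(-t\xi)\rho(\xi)\,d\xi$. For $t>1$ we compute $I'(t)=-1/(\pi(t^2-1))$, and $I(\infty)=0$. Thus $I(t)=\operatorname{arcoth}t/\pi$, and $E^\#_\lambda(H,H)=\operatorname{arcosh}\lambda/\pi$.

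Let $\Theta f=\mathbf 1_{\{Pf>1/2\}}$. Conditioning now gives
$$E^\#_\lambda(f,g)=E^\#_\lambda(f,\Theta f)+\int|2Pf-1|\,|g-\Theta f|\,\rho.$$
Hence $E^\#_\lambda(f,g)\ge E^\#_\lambda(\Theta^jf,\Theta^{j+1}f)$ for every $j$.

The function $P(f-H)$ is a dilated convolution of two $L^2$ functions, so it vanishes at infinity. Therefore $\mathbf 1_{(a,\infty)}\le\Theta f\le\mathbf 1_{(-a,\infty)}$ for some $a>0$. The map $\Theta$ preserves order and sends $\mathbf 1_{(\pm a,\infty)}$ to $\mathbf 1_{(\pm a/\lambda,\infty)}$. It follows that $\Theta^jf\to H$ away from the origin, and Fatou's lemma proves the inequality.

The functions $Pf$ and $P\Theta f$ are analytic and nonconstant, so they equal $\frac12$ only on null sets. Equality therefore forces $g=\Theta f$ and $f=\Theta^2f$ a.e. Hence $f=g=H$ a.e. ∎

## S3 The limiting singular spectrum

### S3.1 A local Gaussian lower bound

**Lemma 3.** *Fix $R$. Given $X=z+\sqrt\varepsilon x$, the law of $(Y-\phi_\tau z)/\sqrt\varepsilon$ dominates on $B_R$ the Gaussian law with mean $\nabla\phi_\tau(z)x$ and covariance $Q(z)$, multiplied by $1-o(1)$. This is uniform for $|x|\le R$ and $z$ in any compact set.*

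*Proof.* Let $\zeta=\partial_w\Psi(z,0)W$, a centered Gaussian vector with covariance $Q(z)$. Gaussian regression gives $W=W^\perp+L_z\zeta$. Here $W^\perp$ is independent of $\zeta$, it satisfies $\partial_w\Psi(z,0)W^\perp=0$, and the linear map $L_z$ is bounded locally uniformly in $z$.

Condition on $W^\perp$, with $\|W^\perp\|\le L$. On any fixed ball, the map $\zeta\mapsto(Y-\phi_\tau z)/\sqrt\varepsilon$ is within $O(\sqrt\varepsilon)$ in $C^1$ of the translation $\zeta\mapsto\nabla\phi_\tau(z)x+\zeta$. For a large ball and small $\varepsilon$, it is therefore injective, covers $B_R$, and has Jacobian $1+o(1)$. A change of variables gives the claim with the extra factor $\mathbb P(\|W^\perp\|\le L)$. Now let $L\to\infty$. ∎

We use two consequences. First, at a critical point $z$,
$$\operatorname{Law}\Big(\frac{X-z}{\sqrt\varepsilon},\frac{Y-z}{\sqrt\varepsilon}\Big)\ge(1-o(1))\,p_z\pi_z\quad\text{on }B_R\times B_R. \tag{14}$$
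Second, let $z$ range over a compact set, and put $B=B(z,R\sqrt\varepsilon)$ and $B'=B(\phi_\tau z,R\sqrt\varepsilon)$. With Lebesgue averages and variances,
$$\operatorname{Var}_Bf\le\operatorname*{avg}_{B\times B'}(f(x)-g(y))^2\le C_R\,e^{\sup_BU/\varepsilon}\,\mathcal E(f,g). \tag{15}$$

### S3.2 Localization

Let $d(x)$ be the distance from $x$ to the set of critical points.

**Lemma 4.** *For all $r\ge1$, the operator $\mathbf 1_{\{d\ge r\sqrt\varepsilon\}}\mathcal K$ has norm at most $Ce^{-cr^2}$ on $L^2(\mu)$.*

*Proof.* We first show that
$$U(x)-U(\phi_\tau x)\ge2c_0\,d(x)^2\quad\text{for all }x, \tag{16}$$
for some $c_0>0$. At infinity this is (A4). Near a critical point, the left side has the positive definite quadratic part $\frac12\sum_i|1-\lambda_i^2|\xi_i^2$.

It remains to check that the left side is positive at noncritical points. By (2), it equals $\frac12\int_0^\tau|D^{1/2}q_t|^2dt$, where $q_t=\nabla U(\phi_tx)$. If it vanishes, then (12) shows that $q_t$ solves the adjoint equation $\dot q=-(\nabla b)^\top q$. Consequently
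$$q_\tau^\top Q(x)q_\tau=\int_0^\tau|D^{1/2}q_t|^2dt=0.$$
By (A3) we get $q\equiv0$, so $x$ is critical. This proves (16).

Next, Taylor's formula gives
$$U(Y)\le U(\phi_\tau X)+C\,d(X)\sqrt\varepsilon\|W\|+C\varepsilon\|W\|^2.$$
Let $\mathcal S=\{\|W\|\le c_1r\}$ with $c_1$ small. On $\mathcal S\cap\{d(X)\ge r\sqrt\varepsilon\}$ we obtain $U(Y)\le U(X)-c_0r^2\varepsilon$, and hence $\mu(X)\le Ce^{-c_0r^2}\mu(Y)$. Changing variables from $X$ to $Y$ at fixed $W$ yields
$$\mathbb E\big[g(Y)^2;\ \mathcal S,\ d(X)\ge r\sqrt\varepsilon\big]\le Ce^{-c_0r^2}\|g\|^2.$$
By independence, $\mathbb E[f(X)^2;\mathcal S^c]\le Ce^{-cr^2}\|f\|^2$. Now split $\mathbb E[f(X)g(Y);\,d(X)\ge r\sqrt\varepsilon]$ over $\mathcal S$ and $\mathcal S^c$, and apply Cauchy–Schwarz to each part. ∎

### S3.3 Proof of Theorem 1

Let $R=R_\varepsilon\to\infty$ slowly enough that the following hold:

- The balls $B(z,R\sqrt\varepsilon)$ around the critical points are disjoint.
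- Eq. (14) holds with a factor $1-\delta_\varepsilon\to1$.
- $\varepsilon^{n/2}\mu(z+\sqrt\varepsilon x)\sim p_z\rho_z(x)$ uniformly on $B_R$.

Put $\mathcal K_0=\bigoplus_z\mathcal K_z$, and define $T:L^2(\mu)\to\bigoplus_zL^2(\rho_z)$ by
$$(Tf)_z=\sqrt{p_z}\,f(z+\sqrt\varepsilon\,\cdot)\,\mathbf 1_{B_R}.$$
Then $TT^\dagger$ is multiplication by $(1+o(1))\mathbf 1_{B_R}$. We claim that
$$\|\mathcal K-T^\dagger\mathcal K_0T\|\to0. \tag{17}$$

By (14), the operator $\mathcal K'=\mathcal K-(1-\delta_\varepsilon)T^\dagger\mathcal K_0T$ has a nonnegative kernel dominated by that of $\mathcal K$. Fix $r$. On $\{d<r\sqrt\varepsilon\}$ we have $\mathcal K'1\to0$ uniformly, because $R\to\infty$. There, Cauchy–Schwarz gives $(\mathcal K'g)^2\le o(1)\,\mathcal K(g^2)$. On the complement, Lemma 4 applies. Thus $\limsup\|\mathcal K'\|\le Ce^{-cr^2}$ for every $r$, which proves (17).

The operator $T^\dagger\mathcal K_0T$ has the same nonzero singular values as $(TT^\dagger)^{1/2}\mathcal K_0(TT^\dagger)^{1/2}$. The latter tends to $\mathcal K_0$ in norm, because $\mathcal K_0$ is compact. With Lemma 1, this gives the limits (6). These limits are positive, while the essential norm of $\mathcal K$ tends to zero by (17). So $\sigma_k$ is attained for small $\varepsilon$.

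Finally, (17) gives
$$\sigma_kTf_k=\mathcal K_0Tg_k+o(1),\qquad \sigma_kTg_k=\mathcal K_0^\dagger Tf_k+o(1),\qquad \sigma_k=\langle Tf_k,\mathcal K_0Tg_k\rangle+o(1).$$
Hence $(Tf_k,Tg_k)$ has convergent subsequences, and every limit is a normalized singular pair of $\mathcal K_0$. ∎

We record one more consequence of (17):
$$\|f\|=\|g\|=1\ \text{ and }\ \mathcal E(f,g)\to0\quad\Longrightarrow\quad\sum_mp_m\bar f_m^2\to1. \tag{18}$$
Indeed, $\langle Tf,\mathcal K_0Tg\rangle\to1$, and both $Tf$ and $Tg$ have norm at most $1+o(1)$. The top singular value of $\mathcal K_0$ is one. It is isolated, and its singular space consists of the constants at the minima. So $Tf$ is within $o(1)$ of a unit vector in that space. Averaging over $B_1$ identifies the entries of this vector as $\sqrt{p_m}\bar f_m+o(1)$.

## S4 Lower bound on the energy

The next lemma transfers the values of $f$ in the wells to boundary conditions for the local problem at a saddle.

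**Lemma 5.** *Fix a saddle $s$. Let $f$, $g$ and $\alpha>0$ depend on $\varepsilon$, with $\mathcal E(f,g)\le Cp_s\alpha^2$. Put*
$$F_\varepsilon=\frac{f(s+\sqrt\varepsilon\,\cdot)-\bar f_{s^-}}\alpha,\qquad G_\varepsilon=\frac{g(s+\sqrt\varepsilon\,\cdot)-\bar f_{s^-}}\alpha,\qquad \Delta_\varepsilon=\frac{\bar f_{s^+}-\bar f_{s^-}}\alpha.$$
*Every sequence $\varepsilon\to0$ has a subsequence along which $\Delta_\varepsilon\to\Delta\in\mathbb R$ and $(F_\varepsilon,G_\varepsilon)\rightharpoonup(F,G)$ weakly in $L^2_{\rm loc}$. Moreover, $F(\cdot,\xi')-\Delta H\in L^2(d\xi_1)$ for a.e. $\xi'$.*

*Proof.* Join $s$ to $s^\pm$ by a unit-speed polygonal path $\gamma$ that starts in the direction $\pm e_s$ and then stays in $\{U<U(s)\}$. By compactness, $U(\gamma(t))\le U(s)-ct^2$.

Fix $R\ge2$, and consider the balls $B^j=B(\gamma(j\sqrt\varepsilon),R\sqrt\varepsilon)$ along the path. On $B^j$ we have $|\nabla U|\le C(j+R)\sqrt\varepsilon$. After decreasing $c$, this gives $U\le U(s)-cj^2\varepsilon+C_R\varepsilon$ on $B^j$. By (15),
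$$\operatorname{Var}_{B^j}f\le C_Re^{-cj^2}\,\mathcal E(f,g)/p_s.$$

Consecutive balls share a fixed fraction of their volume. Their averages of $f$ therefore differ by at most a constant times the sum of their standard deviations. The last ball contains $B(s^\pm,\sqrt\varepsilon)$. Summing from $j$ to the end of the path gives
$$\operatorname*{avg}_{B^j}(f-\bar f_{s^\pm})^2\le C_Re^{-cj^2}\,\mathcal E(f,g)/p_s. \tag{19}$$

The case $j=0$, for both signs, bounds $\Delta_\varepsilon$ and bounds $F_\varepsilon$ in $L^2(B_R)$. Eq. (15) at $z=s$ then bounds $G_\varepsilon$. A diagonal argument gives the subsequence.

For fixed $j$ and small $\varepsilon$, the rescaled ball $B^j$ is $B(\pm je_s,R)$. By weak lower semicontinuity, (19) gives
$$\int_{B(je_s,R)}(F-\Delta)^2+\int_{B(-je_s,R)}F^2\le C_Re^{-cj^2}.$$
So $F-\Delta H(\xi_1)$ is square integrable on every tube around the $\xi_1$-axis. Fubini's theorem finishes the proof. ∎

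**Proposition 1.** *For any $f,g\in L^2(\mu)$ depending on $\varepsilon$, we have $2\mathcal G(\bar f)\le(1+o(1))\mathcal E(f,g)$.*

*Suppose also that $2\mathcal G(\bar f)\sim\mathcal E(f,g)>0$. At any saddle $s$, take $\alpha^2=\mathcal E(f,g)/p_s$ in Lemma 5. Then $F_\varepsilon-\Delta_\varepsilon\Phi(v_s^\top\cdot)$ and $G_\varepsilon-\Delta_\varepsilon\Phi(u_s^\top\cdot)$ tend to zero in $L^2_{\rm loc}$.*

*Proof.* If $\mathcal E(f,g)=0$, then $\mathcal G(\bar f)=0$ by (19). Otherwise, it suffices to argue along subsequences. Apply Lemma 5 at every saddle, with the stated $\alpha$. Write $\Xi^s_\varepsilon(x,y)=F^s_\varepsilon(x)-G^s_\varepsilon(y)$, and let $\Xi^s$ be its weak limit.

Let $\|\cdot\|_R$ be the norm of $L^2(B_R\times B_R,\pi_s)$. By (14), $\limsup\sum_s\|\Xi^s_\varepsilon\|_R^2\le1$ for every $R$. Pass to the weak limit and let $R\to\infty$. By Lemma 1, $\pi_s$ is the product of $\pi_{\lambda_s}$ and a nondegenerate Gaussian probability measure in $(\xi',\eta')$. Applying Lemma 2(a) for a.e. $(\xi',\eta')$ gives
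$$1\ge\sum_s\int(\Xi^s)^2d\pi_s\ge\sum_s\frac{\Delta_s^2\log\lambda_s}\pi=\lim\frac{2\mathcal G(\bar f)}{\mathcal E(f,g)}.$$
This proves the first claim.

If the last limit is one, both inequalities are equalities. Lemma 2(a) then gives $F^s=\Delta_s\Phi(\xi_1)$ and $G^s=\Delta_s\Phi(\eta_1)$. Moreover, weak convergence gives, for $R'\ge R$,
$$\limsup\sum_s\|\Xi^s_\varepsilon-\Xi^s\|_R^2\le\limsup\sum_s\|\Xi^s_\varepsilon-\Xi^s\|_{R'}^2\le1-\sum_s\|\Xi^s\|_{R'}^2.$$
The right side tends to zero as $R'\to\infty$. Thus $\Xi^s_\varepsilon\to\Xi^s$ strongly in $L^2_{\rm loc}$. Averaging over $y\in B_R$, or over $x\in B_R$, gives the strong convergence of $F^s_\varepsilon$ and $G^s_\varepsilon$. ∎

## S5 Test functions

We use two standard results.

*Large deviations* [19]. By (A2), (A4) and Schilder's theorem, the independent pair $(X,\sqrt\varepsilon W)$ satisfies a large deviation principle with rate
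$$\mathcal I(x,w)=U(x)+\tfrac12\int_0^\tau|\dot w|^2dt,$$
whose sublevel sets are compact. In particular, the complement of any open set containing $\{\mathcal I\le h\}$ has probability at most $e^{-(h+c)/\varepsilon}$, for some $c>0$ and all small $\varepsilon$.

*Morse theory* [20]. The basins $\Omega_m$ of the minima under $\dot x=-\nabla U$ cover $\mathbb R^n$ up to a null set. As $h$ increases, components of $\{U<h\}$ are born at minima and merge only at saddles. Consequently our graph is connected, and two minima in one component of $\{U<h\}$ are joined by edges with $U(s)<h$.

Choose small disjoint closed balls $V_s$ around the saddles. Each lies in a small Morse neighborhood, and $U$ takes no critical value on $V_s$ other than $U(s)$. Let $\psi:\mathbb R\to[0,1]$ have finitely many discontinuities and equal $H$ outside some interval $[-L,L]$. For $\theta\in\mathbb R^N$, define
$$f^\theta(x)=\begin{cases}\theta_{s^-}+(\theta_{s^+}-\theta_{s^-})\,\psi\big(v_s^\top(x-s)/\sqrt\varepsilon\big),&x\in V_s,\\ \theta_m,&x\in\Omega_m\setminus\bigcup_sV_s,\end{cases}$$
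and set $f^\theta=0$ on the remaining null set. Define $g^\theta$ in the same way with $u_s$.

**Proposition 2.** *Uniformly in $\theta$, and for both the positive and the negative part,*
$$\mathbb E\big[(f^\theta(X)-g^\theta(Y))_\pm^2\big]=\frac12\sum_sp_sE_{\lambda_s}(\psi,\psi)(\theta_{s^+}-\theta_{s^-})^2+o(1)\,\mathcal G(\theta).$$

*Proof.* Let $O_s=\{(x,w):|x-s|+\|w\|<\delta\}$. Take $\delta$ so small that $x$ and $\Psi(x,w)$ lie in $V_s$ on this set. We split the expectation according to the position of $(X,\sqrt\varepsilon W)$.

**Step 1: the contribution of $O_s$.** Write $X=s+\sqrt\varepsilon x$, $Y=s+\sqrt\varepsilon y$ and $\lambda=\lambda_s$. Then
$$u_s^\top y=\lambda\xi_1+\sqrt{\lambda^2-1}\,Z+r,\qquad |r|\le C\sqrt\varepsilon(|x|+\|W\|)^2\le C\delta(|x|+\|W\|),$$
where $Z$ is a standard normal linear functional of $W$. The density of $x$, divided by $p_s$, converges to $\rho_s$. On $O_s$ it is at most
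$$C\exp\big(\tfrac12\xi_1^2-\tfrac12|\xi'|^2+C\delta|x|^2\big).$$

If $\psi(\xi_1)\ne\psi(u_s^\top y)$, then $\lambda|\xi_1|\le\lambda L+\sqrt{\lambda^2-1}\,|Z|+|r|$. Choose $\beta>0$ with $\beta'=(1+\beta)^2(1-\lambda^{-2})<1$. On this event,
$$\xi_1^2-|\xi'|^2\le(1+\beta)\xi_1^2-\min(\beta,1)|\xi|^2\le\beta'Z^2+C(L^2+r^2)-c|x|^2.$$
For small $\delta$, the normalized density times $(\psi(\xi_1)-\psi(u_s^\top y))^2$ is therefore dominated by
$$C_L\exp\big(\tfrac12\beta'Z^2+C\delta\|W\|^2-c|x|^2\big).$$
This is integrable in $(x,W)$ for small $\delta$, by Hölder's inequality and the Gaussian tail of $\|W\|$. Dominated convergence and the symmetry of $\pi_\lambda$ show that $O_s$ contributes
$$\big(\tfrac12E_\lambda(\psi,\psi)+o(1)\big)\,p_s(\theta_{s^+}-\theta_{s^-})^2.$$

**Step 2: reduction of the remainder.** Write $f^\theta=\sum_m\theta_m\chi_m$ and $g^\theta=\sum_m\theta_m\tilde\chi_m$. The families $\chi_m$ and $\tilde\chi_m$ are nonnegative and sum to one a.e. By Jensen's inequality,
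$$(f^\theta(X)-g^\theta(Y))^2\le\sum_{m\ne m'}(\theta_m-\theta_{m'})^2\chi_m(X)\tilde\chi_{m'}(Y).$$

Fix $m\ne m'$. Let $h$ be the least level such that edges with $U(s)\le h$ join $m$ to $m'$. Then $e^{-h/\varepsilon}(\theta_m-\theta_{m'})^2\le C\mathcal G(\theta)$, and $m,m'$ lie in different components of $\{U<h\}$. It suffices to prove the following.

*Claim.* Every point of $\{\mathcal I\le h\}\setminus\bigcup_sO_s$ has a neighborhood on which $\chi_m(x)\tilde\chi_{m'}(\Psi(x,w))=0$ for all small $\varepsilon$.

Indeed, finitely many such neighborhoods, together with the $O_s$, cover $\{\mathcal I\le h\}$. The large deviation bound then shows that the term $(m,m')$ contributes at most $Ce^{-c/\varepsilon}\mathcal G(\theta)$ outside $\bigcup_sO_s$.

**Step 3: the supports of $\chi_l$ and $\tilde\chi_l$.** Let $\Gamma$ be the set $\{U\le h\}$ with the critical points of level $h$ removed. From any $x\in\Gamma$, the gradient flow enters a component $\operatorname{comp}(x)$ of $\{U<h\}$. By continuity of the flow, $\operatorname{comp}$ is locally constant on $\Gamma$.

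We check that, near $x\in\Gamma$ and for small $\varepsilon$, both $\chi_l$ and $\tilde\chi_l$ vanish unless $l\in\operatorname{comp}(x)$. Outside the balls $V_s$, this follows from continuity of the flow. If $x\in V_s$, then $U(s)\le h$, and there are two cases.

- If $U(s)<h$, then $V_s\subset\{U<h\}$, and both $s^\pm$ lie in $\operatorname{comp}(x)$.
- If $U(s)=h$, then $\Gamma$ has two components within the Morse neighborhood of $s$. Neither $v_s^\top(x-s)$ nor $u_s^\top(x-s)$ vanishes on them, because $\Sigma^{-1}$ is positive definite on the kernel of each of these linear forms. The two components contain the segments $s\pm te_s$. By (13), both forms have the sign $\pm$ on the corresponding component. So only $l=s^\pm$ occurs near $x$ for small $\varepsilon$, and $s^\pm\in\operatorname{comp}(x)$.

Now let $z$ be a critical point of level $h$ that is not a saddle. If $z$ is a minimum, only $l=z$ occurs near it. If $z$ has index at least two, then $\{U<h\}$ is connected within a Morse neighborhood. Leaving that neighborhood along the gradient flow lowers $U$ by a fixed amount, so trajectories that start close enough to $z$ pass through this connected set before they leave. In both cases, $m$ and $m'$ cannot both occur near $z$.

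**Step 4: proof of the Claim.** Let $\mathcal I(x,w)\le h$, and let $\gamma$ be the corresponding path. By (2),
$$\frac d{dt}U(\gamma_t)=\tfrac12|\dot w|^2-\tfrac12\big|\dot w-D^{1/2}\nabla U(\gamma_t)\big|^2.$$
Hence $\gamma$ stays in $\{U\le h\}$.

Suppose that $\gamma$ meets a critical point $z$ of level $h$ at some time. Then $\dot w=D^{1/2}\nabla U(\gamma)$ before that time, and $\dot w=0$ after it. On both intervals, $\gamma$ solves a Lipschitz differential equation for which $z$ is an equilibrium. Thus $(x,w)=(z,0)$. If $z$ is a saddle, this point lies in $O_z$. Otherwise the last paragraph of Step 3 applies.

In the remaining case, $\gamma$ stays in $\Gamma$, so $\operatorname{comp}(\gamma_0)=\operatorname{comp}(\gamma_\tau)$. This component cannot contain both $m$ and $m'$. The Claim follows from Step 3. ∎

## S6 Proof of Theorem 2

The energy $\mathcal E$ is the quadratic form of the self-adjoint operator $(f,g)\mapsto(f-\mathcal Kg,\ g-\mathcal K^\dagger f)$. Hence $1-\sigma_k$ is the $(k+1)$-th min–max value of $\mathcal E(f,g)/(\|f\|^2+\|g\|^2)$.

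**Upper bound.** In Proposition 2, take $\psi=\Phi$ on $[-L,L]$ and $\psi=H$ elsewhere. As $L\to\infty$, we have $\psi-\Phi\to0$ in $L^2(e^{\xi^2/2}d\xi)$, so $E_\lambda(\psi,\psi)\to\log\lambda/\pi$. Both $f^\theta$ and $g^\theta$ equal $\theta_m$ near $m$, so their squared norms are at least $(1-o(1))\sum_mp_m\theta_m^2$. Apply min–max, and let $\varepsilon\to0$ and then $L\to\infty$. This gives
$$1-\sigma_j\le(1+o(1))\nu_j,\qquad 0\le j<N.$$
Also $\nu_j\to0$, because $p_s=o(p_{s^\pm})$ for every saddle.

**Lower bound.** Apply (18) to the pairs $\sum_{j\le k}t_j(f_j,g_j)$ with $|t|=1$, and polarize. This shows that $\bar f_0,\dots,\bar f_k$ are asymptotically orthonormal for the weights $p_m$. The trace of $\mathcal G$ on any subspace of dimension $k+1$ is at least $\nu_0+\dots+\nu_k$. Since $\mathcal G$ is nonnegative, it follows that
$$\sum_{j\le k}\mathcal G(\bar f_j)\ge(1-o(1))\sum_{j\le k}\nu_j.$$
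On the other hand, Proposition 1 and the upper bound give, for each $j$,
$$\mathcal G(\bar f_j)\le(1+o(1))(1-\sigma_j)\le(1+o(1))\nu_j.$$
Subtracting the terms with $j<k$ leaves $\mathcal G(\bar f_k)\ge\nu_k-o(\nu_k)$. Hence
$$\mathcal G(\bar f_k)\sim1-\sigma_k\sim\nu_k.$$
The second part of Proposition 1 now gives (9). ∎

## S7 Proof of Theorem 3

**Upper bound.** In Proposition 2, take $\psi=H$ and $\theta=\mathbf 1_S$. The test functions are then indicators of sets $\mathcal A$ and $\mathcal B$, with
$$\mu(\mathcal A)\ge(1-o(1))p(S),\qquad \mu(\mathcal A^c)\ge(1-o(1))p(S^c).$$
By Lemma 2(b), both $\mathbb P[X\in\mathcal A,Y\notin\mathcal B]$ and $\mathbb P[X\notin\mathcal A,Y\in\mathcal B]$ equal $(1+o(1))\operatorname{Cut}(S)$. Their difference is $\mu(\mathcal A)-\mu(\mathcal B)$. We can therefore make the pair admissible by changing $\mathcal B$ on a set of measure $o(\operatorname{Cut}(S))$. The energy changes by at most that amount. Minimizing over $S$ in (3) gives $\inf\Lambda\le(1+o(1))\Lambda_*$.

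**Lower bound and shape.** Take any admissible pairs with leakage at most $(1+o(1))\Lambda_*$. Put $f=\mathbf 1_{\mathcal A}$ and $\mathcal E=\mathcal E(\mathbf 1_{\mathcal A},\mathbf 1_{\mathcal B})$. Since $p_s=o(p_{s^\pm})$, we have $\Lambda_*\to0$, and so $\mathcal E=o(\mu(\mathcal A)\mu(\mathcal A^c))$.

Define $S$ as in the theorem, and pass to a sequence along which it is constant. Eq. (15) at a minimum $m$ gives $\bar f_m(1-\bar f_m)\le C\mathcal E/p_m$. Hence
$$p_m\,|\bar f_m-\mathbf 1_S(m)|\le C\mathcal E. \tag{20}$$
Apply (18) to the normalized indicators of $(\mathcal A,\mathcal B)$ and of $(\mathcal A^c,\mathcal B^c)$. Together with (20), this gives $\mu(\mathcal A)\sim p(S)$ and $\mu(\mathcal A^c)\sim p(S^c)$. In particular, $S$ is nonempty and proper, and
$$\mathcal E\le(2+o(1))\,\Lambda_*\,p(S)p(S^c)\le(2+o(1))\operatorname{Cut}(S). \tag{21}$$

Let $s$ be a lowest saddle of $\partial S$, oriented so that $s^+\in S$. Then $\mathcal E\le Cp_s$, so (20) gives $\bar f_{s^+}\to1$ and $\bar f_{s^-}\to0$. Apply Lemma 5 with $\alpha=1$. Along a subsequence, the rescaled indicators of $\mathcal A$ and $\mathcal B$ converge weakly to functions $F$ and $G$ with values in $[0,1]$. Moreover, $F(\cdot,\xi')-H\in L^2(d\xi_1)$ for a.e. $\xi'$.

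For indicators, $(f(x)-g(y))^2=f(x)+g(y)-2f(x)g(y)$. On $B_R\times B_R$, the right side passes to weak limits, because the two factors depend on different variables. By (14), and after letting $R\to\infty$, the contribution of a fixed small neighborhood of $s$ to $\mathcal E/p_s$ has lower limit at least
$$\int\big[F(x)+G(y)-2F(x)G(y)\big]d\pi_s\ge\frac{\operatorname{arcosh}\lambda_s}\pi. \tag{22}$$
The inequality is Lemma 2(b), applied for a.e. $(\xi',\eta')$.

The lowest saddles of $\partial S$ have comparable weights $p_s$, and the others contribute $o(\operatorname{Cut}(S))$ to the cut. Summing (22) therefore gives $\mathcal E\ge(2-o(1))\operatorname{Cut}(S)$. So both inequalities in (21) are asymptotic equalities. This proves the value of the infimum and the optimality of $S$.

It also forces equality in (22) at every lowest saddle. By Lemma 2(b), $F=H(v_s^\top\cdot)$ and $G=H(u_s^\top\cdot)$. These limits do not depend on the subsequence. Finally, indicators that converge weakly to an indicator converge locally in measure. ∎

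## S8 The examples of Section 5

**Eq. (10).** Here $p_++p_-\to1$ and $\nu_1=\frac1{2\pi}p_s\log\lambda_s\,(p_+^{-1}+p_-^{-1})$. Theorems 2 and 3 give the first two formulas. By Section S6, the vector $\theta=\bar f_1$ is asymptotically normalized and orthogonal to the constants. Up to sign, this means
$$(\sqrt{p_+}\,\theta_{s^+},\ \sqrt{p_-}\,\theta_{s^-})=(\sqrt{p_-},\ -\sqrt{p_+})+o(1).$$
Insert this into (9) and use $\nu_1/p_s\asymp1/(p_+p_-)$ to obtain the third formula.

**Eq. (11).** After multiplying the position coordinate by $\omega$,
$$A=\begin{pmatrix}0&\omega\\ \omega&-\gamma\end{pmatrix},\qquad \Sigma=\begin{pmatrix}-1&0\\0&1\end{pmatrix}.$$
The matrix $M$ is symmetric, so by (4) the numbers $\lambda_i^2$ are the eigenvalues of $(\Sigma M)^2$. The matrix $e^{\gamma\tau/2}\Sigma M$ has determinant $-1$ and trace $-(\gamma/\kappa)\sinh\kappa\tau$. Its eigenvalues are therefore $-e^{t}$ and $e^{-t}$, where $2\sinh t=(\gamma/\kappa)\sinh\kappa\tau$. Thus $\lambda_s=e^{t-\gamma\tau/2}$, which is (11).
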